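# Order barriers for dimension-robust approximation of linear-quadratic control problems with bang-bang solutions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider convex linear-quadratic control problems with control appearing linearly, box constraints, and constant coefficients of norm at most one. We determine the orders of convergence that are possible with error constants polynomial in the dimension. For piecewise polynomial approximations, with a freely chosen mesh and freely chosen degrees, these orders are two for the cost, one for the state, and zero for the control. Any higher order forces constants that are exponential in the dimension. Under the strong exponential time hypothesis, no algorithm computes the optimal value up to $\varepsilon$ in time $\varepsilon^{-1/3+\eta}$ times a polynomial in the input length, for any $\eta>0$. If $\varepsilon$ is given in binary, approximating the optimal value is PSPACE-complete. All lower bounds hold for the system $\dot x=u$ and for problems with a unique bang-bang solution whose switching function has only simple zeros.

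## 1. Introduction

This paper is concerned with the problem

$$
\text{(OQ)}\qquad
\begin{aligned}
&\min\ f(u)=\tfrac12x(1)^TQx(1)+q^Tx(1)+\int_0^1\Big(\tfrac12x^TWx+w^Tx+r^Tu\Big)dt\\
&\text{s.t. }\ \dot x=Ax+Bu,\quad x(0)=a,\quad u(t)\in U\ \text{ a.e.}
\end{aligned}
$$

All coefficients are constant, $Q$ and $W$ are symmetric and positive semidefinite, and $U\subset\mathbb R^m$ is a box. The optimal value is denoted by $f^*$. We call the problem *normalized* if $A,B,Q,W,q,w,r,a$ have norm at most one and $U\subset[-1,1]^m$. For the lower bounds we need only the special case

$$
\text{(P)}\qquad \min\int_0^1\Big(\tfrac12x^TWx+r^Tu\Big)dt\quad\text{s.t. }\ \dot x=u,\quad x(0)=0,\quad u(t)\in[0,1]^m .
$$

Alt, Baier, Gerdts and Lempio [1] proved that the Euler discretization of (OQ) converges with order one if the solution is bang-bang and the switching function has simple zeros. This extended their result for linear problems [2], in which the adjoint equation is decoupled from the state. Later work covers multiple zeros [17], nonlinear problems [3, 12] and bang-singular-bang controls [5]. Scarinci and Veliov [15] gave a scheme of twice the order. Once the switching structure is known, one can also optimize the switching times directly [11].

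The order two reached by classical schemes on uniform meshes (Veliov [20]) therefore looks like a limitation of these schemes only. However, the error constants and the work of the better methods depend on the switching structure of the unknown solution. We ask what can be guaranteed in terms of the data. For linear problems every order can be reached with constants polynomial in $m$ (Section 2). We show that the coupling through $W$ changes this.

1. Piecewise constant controls on $N$ intervals approximate the optimal cost of every normalized problem up to $CmN^{-2}$ (Theorem 2.1). For every $\eta>0$ there are normalized problems with only $O_\eta(\log N)$ controls for which every admissible piecewise polynomial control with $N$ degrees of freedom per component has cost error at least of order $N^{-2-\eta}$ (Theorem 5.1). The mesh, which is common to all components, and the degrees are arbitrary. The corresponding exponents are one for the state and zero for the control.
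2. Under the strong exponential time hypothesis, no algorithm whose work is polynomial in the input length has order higher than three, even if it only returns the optimal value (Theorem 6.1).
3. Approximating the optimal value to a given number of digits is PSPACE-complete. Approximating the optimal final state up to $1/40$ is PSPACE-hard (Theorem 6.2).

The problems used for these lower bounds satisfy the strongest assumptions of [1]. Their dimension grows and the entries of $W$ have very different magnitudes. Thus the results do not contradict higher order convergence for a fixed problem.

We know of no earlier bounds of this kind for (OQ). Complexity results in control are surveyed in [4]. The recent hardness result [16] for unconstrained regulators concerns succinctly described matrices, whereas ours are given explicitly. The closest work is Kawamura's theorem [7] that Lipschitz initial value problems can be PSPACE-complete. We borrow from it the ideas of weak feedback between layers and of computing a truth value twice, once to store it and once to erase it. In [7] the right-hand side is a general polynomial-time function. Here the computation must be produced by constant matrices and must minimize a convex functional. Exponentially long solution paths are known for parametric quadratic programs [10]. Multiplying oscillations by composition, and counting them to obtain lower bounds, is familiar from neural networks [19].

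Our main tool is an exact construction of minimizers in which each layer multiplies the switching frequency by $2K$ and loses only a factor of order $K^2$ in the cost. This is the loss in Page's bound for passive frequency multipliers [13].

Section 2 contains the upper bound. Section 3 introduces a class of Boolean programs, and Section 4 turns such programs into control problems. The lower bounds are derived in Sections 5 and 6.

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the spectral norm, $\|\cdot\|_p$ for the norm of $L^p(0,1)$, and $\chi_\rho$ for the indicator function of $(-\rho,\rho)$. The letter $C$ denotes absolute constants.

For an admissible control $u^*$ with state $x^*$, define the adjoint and the switching function by

$$-\dot\lambda=A^T\lambda+Wx^*+w,\qquad \lambda(1)=Qx^*(1)+q,\qquad \sigma=r+B^T\lambda. \tag{1.1}$$

Let $u$ be another admissible control, with state $x=x^*+z$. Integration by parts gives (compare [1, proof of Theorem 4.2])

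$$f(u)-f(u^*)=\int_0^1\sigma^T(u-u^*)\,dt+\tfrac12z(1)^TQz(1)+\tfrac12\int_0^1z^TWz\,dt. \tag{1.2}$$

The control $u^*$ is optimal if and only if $u^*(t)$ minimizes $\sigma(t)^Tu$ over $U$ for almost all $t$.

**Definition 1.1.** A problem is *regular* if it has a solution for which each $\sigma_i$ has finitely many zeros, none of them is $0$ or $1$, and $\dot\sigma_i\neq0$ at each of them.

For constant coefficients these are Assumptions (A1) and (A3) of [1]. By (1.2), the solution of a regular problem is unique.

## 2. Approximation of order two

The following estimate is of the type found in [20]. We include a proof because the dependence on $m$ matters.

**Theorem 2.1.** *Let $u^*$ solve a normalized problem (OQ). Let $\bar u$ consist of the mean values of $u^*$ on $N$ intervals of length $h=1/N$, and let $\bar x$ be its state. Then*

$$f(\bar u)-f^*\le Cmh^2,\qquad \max_t|\bar x(t)-x^*(t)|\le C\sqrt m\,h .$$

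*Proof.* The function $Y(t)=\int_0^t(\bar u-u^*)$ vanishes at the mesh points, so $|Y|\le2\sqrt m\,h$. For $z=\bar x-x^*$ we have $z(t)=BY(t)+\int_0^tAz$. Gronwall's inequality gives the second estimate, and the quadratic terms in (1.2) are at most $Cmh^2$.

Fix $i$, and let $I_1,\dots,I_J$ be the closed mesh intervals containing a zero of $\sigma_i$, in increasing order. On the other intervals $\bar u_i=u_i^*$. Moreover,

$$\int_{I_l}\sigma_i(\bar u_i-u_i^*)\,dt\le2h^2\max_{I_l}|\dot\sigma_i| .$$

For $1<l<J$, Rolle's theorem gives a zero of $\dot\sigma_i$ in the convex hull of $I_{l-1}\cup I_{l+1}$. Hence $\max_{I_l}|\dot\sigma_i|$ is at most the integral of $|\ddot\sigma_i|$ over this hull. Almost every point belongs to at most three hulls, so

$$\sum_l\max_{I_l}|\dot\sigma_i|\le2|\dot\sigma_i(0)|+5\|\ddot\sigma_i\|_1 .$$

The state equation and (1.1) give $|\dot\sigma|,|\ddot\sigma|\le C\sqrt m$. Summation over $i$ bounds the linear term in (1.2) by $Cmh^2$. ∎

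*Remark.* If $W=Q=0$, all derivatives of $\sigma$ are bounded by one absolute constant. Let $\tilde\sigma$ be the Taylor polynomial of $\sigma$ of degree $k$. There is a bang-bang control $u$ with at most $mk$ switching points that minimizes $\tilde\sigma^Tu$ pointwise. By (1.2),

$$f(u)-f^*\le\int_0^1(\sigma-\tilde\sigma)^T(u-u^*)\,dt\le \frac{C\sqrt m}{(k+1)!}.$$

So linear problems admit every order with constants polynomial in $m$.

## 3. Programs on nested intervals

Fix an integer $K\ge2$ and put

$$\ell_j=(4K)^{-j},\qquad \xi_k=\frac{K+2k-1}{4K},\quad k=1,\dots,K .$$

We define sets $\mathcal C_j\subset(-1,1)$ of *centers of level $j$*. Let $\mathcal C_0=\{0\}$. A center $c\in\mathcal C_j$ has the two children $c\pm\xi_k\ell_j$ with *label* $k$, and $\mathcal C_{j+1}$ is the set of all children. The *cell* of $c\in\mathcal C_j$ is $(c-\ell_j,c+\ell_j)$.

Up to endpoints, the cells of the children of $c$ tile the set $\ell_j/4\le|t-c|\le3\ell_j/4$. Thus there are $(2K)^j$ disjoint cells of level $j$. The labels leading to a center form its *word* $\alpha\in\{1,\dots,K\}^j$. The centers $c$ and $-c$ have the same word.

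A *signal of level $j$* is a map $b:\{1,\dots,K\}^j\to\{0,1\}$. We write $b(c)$ for its value at the word of $c$.

**Definition 3.1.** A *program* $\Pi$ is a finite sequence of instructions, each of which produces a signal $s$ from earlier ones. We identify an instruction with its signal. Signals produced by different instructions count as distinct. There are four kinds of instructions, and signals produced by the first two are called *full*.

* A *start* produces $s\equiv1$ on level $0$.
* A *refinement* has a full argument $b$ of level $j$. For a given $g:\{0,1\}\times\{1,\dots,K\}\to\{0,1\}$ it produces $s(\alpha k)=g(b(\alpha),k)$ on level $j+1$.
* A *gate* has two distinct arguments $b_1,b_2$ of the same level, at most one of which is produced by a lift. For a given Boolean function $g$ it produces $s=g(b_1,b_2)$.
* A *lift* has labels $k_1<k_2$ and three distinct arguments $b,y_1,y_2$ of level $j+1$. We require that $b(\alpha k_1)=b(\alpha k_2)$ for all $\alpha$, that $y_1,y_2$ are full, and that $y_l(\alpha k)=1$ exactly if $k=k_l$. The lift produces $s(\alpha)=b(\alpha k_1)$ on level $j$. It also uses two distinct full signals $z_1,z_2\equiv1$ of level $j$, its *counterweights*, which no other instruction uses.

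The last instruction is a gate. Its signal is the *output* $o$.

Every signal $s$ has a *radius* $R_s$. For an instruction other than a start, let $R'_s$ be the smallest radius of its arguments. We put $R_s=R_s'/4$ for a gate, and $R_s=\ell_j$ for every other signal of level $j$.

## 4. Realization of programs by bang-bang solutions

Fix a program. We first write down a control which carries out the computation. Then we construct a cost functional for which this control is exactly optimal. All functions of $t$ below are even functions on $[-1,1]$, and their restrictions to $[0,1]$ are used in (P).

### 4.1. Profiles

To each signal $s$ we assign an even *profile* $P_s$, together with a decomposition $-P_s''=G_s^+-G_s^-$.

For a start, let $P_s(\tau)=1-\tau^2$ on $[-1,1]$, with $G_s^+=2\chi_1$ and $G_s^-=0$.

For a refinement or a gate, let $R=R_s$ and

$$
P_s(\tau)=\begin{cases}1-2\tau^2/R^2,&|\tau|\le R/2,\\ 2(1-|\tau|/R)^2,&R/2\le|\tau|\le R,\\0,&|\tau|\ge R,\end{cases}
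\qquad G_s^+=\frac8{R^2}\chi_{R/2},\quad G_s^-=\frac4{R^2}\chi_R .
$$

For a lift to level $j$, put

$$\rho_s=R_s'/4,\qquad \Delta=(\xi_{k_2}-\xi_{k_1})\ell_j,\qquad \zeta_l(\tau)=\chi_{\rho_s}(|\tau|-\xi_{k_l}\ell_j),\quad l=1,2 .$$

Then $8\rho_s\le\Delta\le\ell_j/2$. Let $G_s^+=\zeta_1/(2\rho_s\Delta)$ and $G_s^-=\zeta_2/(2\rho_s\Delta)$, and let $P_s$ be the corresponding function with compact support. It is a trapezoid with rounded corners and flanks of slope $\pm1/\Delta$. It equals $1$ for $|\tau|\le\ell_j/4$.

In all cases $P_s$ is nonincreasing in $|\tau|$, and

$$P_s(0)=1,\qquad P_s(R_s/4)\ge\tfrac78,\qquad P_s(R_s)=0,\qquad \int G_s^+\ge\frac4{R_s}. \tag{4.1}$$

If $s$ is not a lift, then

$$|P_s'|\le\frac2{R_s},\qquad -P_s'\ge\frac1{8R_s}\ \text{ on }\Big[\frac{R_s}{16},\frac{13R_s}{16}\Big],\qquad -P_s'\ge\frac1{2R_s}\ \text{ on }\Big[\frac{R_s}4,\frac{3R_s}4\Big]. \tag{4.2}$$

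### 4.2. The control

Each start has one control component, for which we set $u_i^*\equiv1$. All other components are grouped into *blocks*.

A block has a radius $\rho$ and one or two arguments of the same level. It contains one component $i$ for each way of prescribing values $\beta_b\in\{0,1\}$ to its arguments $b$. Let $\Gamma_i$ be the set of centers at which the arguments take these values, and put

$$u_i^*(t)=\sum_{c\in\Gamma_i}\chi_\rho(t-c). \tag{4.3}$$

The blocks of an instruction $s$ are as follows.

* A refinement of $b$ from level $j$ has $4K$ blocks with argument $b$. Their radii are $\xi_k\ell_j\pm\varrho$, where $1\le k\le K$ and $\varrho\in\{R_s/2,R_s\}$.
* A gate has two blocks with arguments $(b_1,b_2)$ and radii $R_s/2$ and $R_s$.
* A lift has two blocks of radius $\rho_s$, with arguments $(b,y_1)$ and $(b,y_2)$.

Thus $m\le8K|\Pi|$, where $|\Pi|$ is the number of instructions. Every block of $s$ satisfies $R_s'/8\le\rho\le3R_s'/4$, and $\rho\le R_s'/4$ if it has two arguments. It also has an argument of radius $R_s'$ which is not a lift.

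### 4.3. The matrix $W$

Let $M=2^{14}$. Put $\Lambda_s=\rho_s^{-5}$ for lifts and $\Lambda_s=1$ otherwise. Going backwards through the program, define

$$\mu_b=1+M^2\sum_s\Lambda_s\mu_s, \tag{4.4}$$

where $s$ runs over the instructions that use $b$ as an argument or counterweight. Put

$$e_s=M\mu_sR_sR_s'\ \text{ for refinements and gates},\qquad e_s=M\mu_s\rho_s^{-3}\ \text{ for lifts}.$$

If $b$ is not a counterweight, its *weight* and its *load* are

$$\omega_b=\mu_bR_b^4,\qquad L_b=\frac1{\omega_b}\sum e_s\chi_\rho .$$

Here the sum extends over all blocks with argument $b$, and $s$ and $\rho$ are the instruction and the radius of the block. The load describes how later instructions act back on $b$. This action is unavoidable because $W$ is symmetric.

For the counterweights of a lift we put $L_{z_l}=(-1)^{l+1}\zeta_l/M$. Their weights are fixed in (4.7) below.

For every signal let $\theta_b=\int L_b\big/\int G_b^+$. The even function $\theta_bG_b^+-L_b$ has integral zero and support in $[-R_b,R_b]$. Hence there is an even $C^1$ function $E_b$, supported in this interval, with $-E_b''=\theta_bG_b^+-L_b$. We put

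$$\hat P_b=P_b+E_b,\qquad \hat G_b=(1+\theta_b)G_b^+-G_b^-,\qquad\text{so that}\quad-\hat P_b''=\hat G_b-L_b. \tag{4.5}$$

**Lemma 4.1.** *For every signal $b$,*

$$|\theta_b|\le\frac1{2M},\qquad |E_b|\le\frac1M,\qquad |E_b'|\le\frac1{MR_b}. \tag{4.6}$$

*Proof.* Let $b$ be an argument of $s$, and sum $2\rho e_s$ over the blocks of $s$ with argument $b$. For a refinement, a gate and a lift, respectively, the sum is at most

$$4K\cdot\tfrac32R_b\cdot\frac{M\mu_sR_b^2}{4K},\qquad \tfrac3{16}M\mu_sR_b^3,\qquad 4M\mu_s\rho_s^{-2}.$$

Each of these is at most $2M\Lambda_s\mu_sR_b^3$. By (4.4), $|\int L_b|\le2/(MR_b)$. For a counterweight this inequality is immediate.

The bound for $\theta_b$ now follows from (4.1). On $(0,\infty)$ the functions $L_b$ and $\theta_bG_b^+$ have the same constant sign and the same integral. Therefore $|E_b'|\le\frac12|\int L_b|$, and integration gives the bound for $E_b$. ∎

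Consider a lift $s$ to level $j$, and write $\rho=\rho_s$ and $\hat G_s=\kappa_1\zeta_1+\kappa_2\zeta_2$. Then $\kappa_1>0>\kappa_2$ and $|\kappa_l|\le1/(8\rho^2)$. For a function $P$ let

$$\delta_l(P)=P(\xi_{k_l}\ell_j-\rho)-P(\xi_{k_l}\ell_j+\rho).$$

We have $\delta_l(P_s)=\rho/\Delta\in[2\rho/\ell_j,1/8]$. By (4.2) and (4.6), $0<\delta_l(\hat P_s)\le1/4$ and $\delta_l(\hat P_{z_l})\ge\rho/2$. We define

$$\omega_{z_l}=M\omega_s|\kappa_l|\,\frac{\delta_l(\hat P_s)}{\delta_l(\hat P_{z_l})}\ \le\ \frac{M\omega_s}{16\rho^3}. \tag{4.7}$$

No load depends on the weight of a counterweight, so this definition is not circular. By (4.4) and (4.7), all signals satisfy

$$0<\omega_b\le\mu_bR_b^4. \tag{4.8}$$

Next we define vectors $v_{b,\beta}\in\mathbb R^m$ for each signal $b$ and each $\beta\in\{0,1\}$. Keeping one vector for each truth value is the usual dual-rail coding. Entries not listed are zero.

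* *Reading.* Let $i$ belong to a block of $s$ with argument $b$, and let $\beta$ be the value prescribed for $b$. Then $i$ has the entry $-e_s/\omega_b$ in $v_{b,\beta}$.
* *Start.* The component of a start $s$ has the entry $2(1+\theta_s)$ in $v_{s,1}$.
* *Gate.* Write $\hat G_s=\sum_\varrho\kappa_\varrho\chi_\varrho$ with $\varrho\in\{R_s/2,R_s\}$. The component $(\beta_1,\beta_2)$ of the block of radius $\varrho$ has the entry $\kappa_\varrho$ in $v_{s,g(\beta_1,\beta_2)}$.
* *Refinement.* With the same notation, the component $\beta$ of the block of radius $\xi_k\ell_j\pm\varrho$ has the entry $\pm\kappa_\varrho$ in $v_{s,g(\beta,k)}$.
* *Lift.* The component $(\beta,1)$ of the $l$-th block has the entry $\kappa_l$ in $v_{s,\beta}$ and the entry $(-1)^l/M$ in $v_{z_l,1}$.

Finally we discard $v_{o,0}$ and put

$$W=\sum_{(b,\beta)\ne(o,0)}\omega_b\,v_{b,\beta}v_{b,\beta}^T,\qquad p_{b,\beta}(t)=\sum_{c:\,b(c)=\beta}\hat P_b(t-c).$$

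The matrix $W$ is positive semidefinite.

**Lemma 4.2.** *Let $x^*$ be the state of $u^*$ in (P). Then $v_{b,\beta}^Tx^*=-p_{b,\beta}'$ for $(b,\beta)\neq(o,0)$. For any choice of $r$, the switching function is*

$$\sigma=r+\sum_{(b,\beta)\ne(o,0)}\omega_b\,p_{b,\beta}\,v_{b,\beta}. \tag{4.9}$$

*Proof.* The components of the instruction producing $b$ contribute $\sum_{b(c)=\beta}\hat G_b(t-c)$ to $v_{b,\beta}^Tu^*$. For starts and gates this is clear. For refinements it follows from

$$\chi_{\xi+\varrho}-\chi_{\xi-\varrho}=\chi_\varrho(\cdot-\xi)+\chi_\varrho(\cdot+\xi)\quad\text{a.e.}$$

For a lift $s$ it follows because the component $(\beta,1)$ of the $l$-th block equals $\sum_{s(c)=\beta}\zeta_l(t-c)$.

In a block with argument $b$, the components that prescribe the value $\beta$ for $b$ add up to $\sum_{b(c)=\beta}\chi_\rho(t-c)$, whatever the other argument is. So the reading entries contribute $-\sum_{b(c)=\beta}L_b(t-c)$. The same expression results for a counterweight, since the components $(0,1)$ and $(1,1)$ of the $l$-th block add up to $\sum_{c\in\mathcal C_j}\zeta_l(t-c)$.

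By (4.5), $v_{b,\beta}^Tu^*=-p_{b,\beta}''$. The function $p_{b,\beta}$ is even, has a Lipschitz derivative on $[-1,1]$, and vanishes at $1$. Integrating from $0$ gives the first assertion. The second follows from $\sigma(t)=r+\int_t^1Wx^*$. ∎

### 4.4. The minimum principle

Let $i$ belong to a block of $s$ with radius $\rho$. By (4.9),

$$\sigma_i=r_i-e_s\sum_bp_{b,\beta_b}+F_i. \tag{4.10}$$

Here $b$ runs over the arguments of the block, and $F_i$ collects the terms belonging to $s$ and to its counterweights.

**Lemma 4.3.** *There is a number $F_i^0$, determined by the profiles and weights, such that $F_i(c\pm\rho)=F_i^0$ for all $c\in\Gamma_i$. Moreover,*

$$|F_i|,\ |F_i^0|\le\frac{48e_s}M,\qquad |F_i'|\le\frac{48e_s}{MR_s'} .$$

*Proof.* If $i$ has only reading entries, then $F_i=0$ and we take $F_i^0=0$.

Otherwise, let $s$ first be a gate or a refinement. Then $F_i=\pm\kappa_\varrho\omega_sp_{s,\beta}$ for some $\beta$. Each point $c\pm\rho$ with $c\in\Gamma_i$ has distance $\varrho$ from a center at which $s=\beta$. So we can take

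$$F_i^0=\pm\kappa_\varrho\omega_s\hat P_s(\varrho).$$

The estimates follow from (4.8) together with $|\kappa_\varrho|\le16/R_s^2$, $|\hat P_s|\le2$, $|\hat P_s'|\le3/R_s$ and $R_s\le R_s'$.

Now let $s$ be a lift to level $j$, and let $i$ be the component $(\beta,1)$ of its $l$-th block. Then

$$F_i=\omega_s\kappa_l\,p_{s,\beta}+(-1)^lM^{-1}\omega_{z_l}\,p_{z_l,1}.$$

The points in question have distance $\xi_{k_l}\ell_j\pm\rho$ from a center of level $j$ at which $s=\beta$. By (4.7), the even function

$$\omega_s\kappa_l\hat P_s+(-1)^lM^{-1}\omega_{z_l}\hat P_{z_l}$$

has the same value at both distances. We take this value as $F_i^0$.

Both profiles are bounded by $2$ and have derivatives bounded by $1/R_s'$. The absolute values of the two coefficients add up to at most $\mu_s/(4\rho^3)=e_s/(4M)$. This gives the estimates. ∎

We can now define the vector $r$:

$$r_i=e_s\sum_b\hat P_b(\rho)-F_i^0\ \text{ in a block of }s,\qquad r_i=-9\mu_s\ \text{ for a start }s. \tag{4.11}$$

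**Lemma 4.4.** *With these data (P) is regular, and $u^*$ is its solution.*

*Proof.* For a start, (4.6), (4.8) and (4.9) give $\sigma_i\le r_i+8\mu_s<0$.

For a component of a block, write $\sigma_i/e_s=D+H$, where

$$D(t)=\sum_b\Big(P_b(\rho)-\sum_{b(c)=\beta_b}P_b(t-c)\Big).$$

The remainder $H$ is the same expression with $E_b$ in place of $P_b$, plus $(F_i-F_i^0)/e_s$. By Lemmas 4.1 and 4.3, $H$ vanishes at the points $c\pm\rho$ with $c\in\Gamma_i$, and

$$|H|\le\frac{100}M<\frac1{128},\qquad |H'|\le\frac{50}{MR_s'}<\frac1{8R_s'}. \tag{4.12}$$

On the closed cell of $c\in\Gamma_i$, the function $D$ is nondecreasing in $|t-c|$ and vanishes for $|t-c|=\rho$. Apply (4.2) to an argument of radius $R_s'$ which is not a lift. It shows that $D$ has slope at least $1/(8R_s')$ with respect to $|t-c|$ wherever

$$\big||t-c|-\rho\big|\le R_s'/16 .$$

Hence $|D|\ge1/128$ on the rest of the cell. By (4.12), $\sigma_i$ is negative for $|t-c|<\rho$, has simple zeros at $c\pm\rho$, and is positive elsewhere on the cell.

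It remains to consider points outside these cells. If the block has one argument, then $D=P_b(\rho)$ there. This is also the value of $D$ at the boundary of a cell as above, so it is at least $1/128$. If the block has two arguments, at most one of them contributes a nonzero term $P_b(t-c)$. Then (4.1) gives $D\ge7/4-1$. In both cases $\sigma_i>0$.

Thus $u^*$ satisfies the minimum principle. All zeros of the $\sigma_i$ are simple, they are finite in number, and they satisfy $0<|t|\le3/4$. ∎

### 4.5. The realization theorem

We normalize the problem by dividing $W$ and $r$ by $Z=\operatorname{tr}W+\sum_i|r_i|$. This does not change the solution.

**Theorem 4.5.** *Given a program $\Pi$, one can compute in time polynomial in $K$ and $|\Pi|$ a normalized regular problem (P) with rational data and $m\le8K|\Pi|$, and rational numbers $V$ and $Z>0$, with the following properties.*

*(a) The solution is the control $u^*$ of Section 4.2.*

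*(b) The optimal value is*

$$f^*=\frac1Z\Big(V-\frac43R_o^3\,\#\{c:o(c)=1\}\Big).$$

*(c) For $v=v_{o,1}$, the matrix $W-Z^{-1}R_o^4vv^T$ is positive semidefinite, and $v^Tx^*(t)=-\sum_{o(c)=1}P_o'(t-c)$.*

*(d) Suppose that $\Pi$ has no lifts, that every signal is used at most once, and that every chain of dependent instructions has at most $d$ members after its start. Then $Z\le Cm\,2^{29d}$.*

*Proof.* Part (a) is Lemma 4.4. No instruction uses $o$, so $\mu_o=1$ and $\hat P_o=P_o$. Part (c) therefore follows from Lemma 4.2.

For (b), Lemma 4.2 and evenness give

$$Zf^*=\frac14\sum_{(b,\beta)\ne(o,0)}\omega_b\,\#\{c:b(c)=\beta\}\int_{-R_b}^{R_b}(\hat P_b')^2+\sum_ir_i\rho_i\,\#\Gamma_i .$$

Here $r_i$ is given by (4.11), $\rho_i$ is the radius of the block, and $\rho_i=\#\Gamma_i=1$ for starts.

For $b\ne o$ of level $j$, the two counts in the first sum add up to $(2K)^j$. The sets $\Gamma_i$ of a block partition the centers of one level. In a block of a refinement, or of a gate other than $o$, all $r_i$ are equal. In a block of a lift, $r_i$ depends only on the value prescribed for $y_l$, and $y_l=1$ at exactly the fraction $1/K$ of the centers. So these contributions can be computed without evaluating the program. The same holds for the term $e_o\sum_b\hat P_b(\rho)$ of $r_i$ in the last gate. Let $V$ be the sum of all these contributions.

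The remaining terms contribute, for each center with $o(c)=1$,

$$\omega_o\Big(\frac14\int(P_o')^2-\sum_\varrho\varrho\,\kappa_\varrho P_o(\varrho)\Big)=R_o^4\Big(\frac2{3R_o}-\frac2{R_o}\Big)=-\frac43R_o^3 .$$

This proves (b).

In case (d), (4.4) gives $\mu_b\le(2M^2)^d=2^{29d}$. For an argument $b$ of $s$ we have $e_s^2/\omega_b\le\mu_s$. Before normalization, a component of $s$ therefore satisfies $W_{ii}\le258\mu_s$ and $|r_i|\le5M\mu_s$. This proves (d).

Finally, the numbers $1/R_b$ and $\mu_b$ are integers with polynomially many digits. All other data arise from them in a fixed number of stages. Each stage uses sums of polynomial length, products and quotients of boundedly many numbers, or values and integrals of piecewise quadratic functions with polynomially many rational breakpoints. Hence the construction takes polynomial time. ∎

## 5. The order barrier

Let $\mathcal S_N$ be the set of vector functions on $[0,1]$ that are polynomials of degrees $p_1,\dots,p_J$ on the intervals of some partition, where $\sum_l(p_l+1)\le N$. No continuity is required. This set contains Euler controls on $N$ intervals, controls from adaptive meshes and degrees, and bang-bang controls with $N-1$ freely placed switching points.

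**Theorem 5.1.** *For every $\eta>0$ there is a constant $C_\eta$ with the following property. For every $N\ge2$ there is a normalized regular problem (P) with $m\le C_\eta\log N$ such that every admissible $u\in\mathcal S_N$ and its state $x$ satisfy*

$$f(u)-f^*\ge\frac{N^{-2-\eta}}{C_\eta},\qquad \|x-x^*\|_2\ge\frac{N^{-1-\eta}}{C_\eta},\qquad \|u-u^*\|_1\ge\frac{N^{-\eta}}{C_\eta}.$$

*The second inequality also holds for every $x\in\mathcal S_N$.*

*Proof.* Choose $K\geq2$ with $(2K)^\eta\ge2^{33}$, and choose $d\ge1$ with $4N\le(2K)^d<8KN$. Take two starts, refine each of them $d$ times with $g\equiv1$, and join the results by an AND gate. Then $o\equiv1$, $R:=R_o=\ell_d/4$ and

$$m=16Kd+10\le C_\eta\log N .$$

Theorem 4.5(d) gives $Z\le CK2^{30d}$.

Let $x$ belong to $\mathcal S_N$ or be the state of some $u\in\mathcal S_N$, and put $y=v^Tx$. After removing fewer than $N$ points, namely mesh points and sign changes of $\dot y$, the function $y$ is monotone on each remaining interval. The interval $(0,1)$ contains $(2K)^d/2$ cells of level $d$. So $y$ is monotone on at least $(2K)^d/4$ of them.

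On each cell, $y^*=v^Tx^*$ has slope $4/R^2$ on an interval of length $R/2$, and slope $-4/R^2$ on another such interval. If $y$ is monotone on the cell, then on one of these intervals $y-y^*$ is monotone with slope at least $4/R^2$ in absolute value. The integral of $(y-y^*)^2$ over that interval is at least

$$\frac1{12}\Big(\frac4{R^2}\Big)^2\Big(\frac R2\Big)^3=\frac1{6R}.$$

With $z=x-x^*$, Theorem 4.5(c) now yields

$$\int_0^1z^TWz\,dt\ \ge\ \frac{(2K)^dR^3}{24Z}\ \ge\ \frac{(2K)^{-2d}\,2^{-33d}}{CK}\ \ge\ \frac{(8KN)^{-2-\eta}}{CK}.$$

The first inequality of the theorem follows from (1.2), whose linear term is nonnegative. The second follows from $\|W\|\le1$.

One component of the last gate is $u_i^*=\sum_{c\in\mathcal C_d}\chi_R(\cdot-c)$. As before, $u_i$ is monotone on at least $(2K)^d/4$ cells. If it is nondecreasing on the cell of $c$, then

$$|u_i(t)-1|+|u_i(t+R)|\ge1\qquad\text{for }c<t<c+R.$$

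The nonincreasing case is symmetric. Each such cell thus contributes at least $R$ to the $L^1$ error, and

$$\|u-u^*\|_1\ge\frac{(2K)^dR}4=\frac{2^{-d}}{16}\ge\frac{(8KN)^{-\eta}}{16}.\qquad∎$$

**Corollary 5.2.** *Suppose that every normalized regular problem (P) with at most $m$ controls has, for every $N$, an admissible $u\in\mathcal S_N$ with $f(u)-f^*\le C(m)N^{-p}$. If $p>2$, then $C(m)\ge e^{\gamma m}$ for some $\gamma>0$ and all large $m$. The same conclusion holds for $\|x-x^*\|_2$ if $p>1$, and for $\|u-u^*\|_1$ if $p>0$.*

*Proof.* Apply Theorem 5.1 with $\eta=(p-2)/2$ and $N=\lfloor e^{m/C_\eta}\rfloor$. This gives $C(m)\ge N^\eta/C_\eta$. In the other two cases take $\eta=(p-1)/2$ and $\eta=p/2$. ∎

By Theorem 2.1 and the boundedness of $U$, the orders $2$, $1$ and $0$ are attained with polynomial constants. So all three thresholds are exact.

*Remark.* For $K=2$ the construction gives a regular problem with $m=32d+10$ in which one control switches $4^d$ times. The Euler scheme reproduces this switching structure on all sufficiently fine meshes [1, Theorem 5.2], but it needs more than $4^d$ intervals to do so.

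## 6. Lower bounds for arbitrary algorithms

Theorem 5.1 does not exclude an algorithm that finds $f^*$ without writing down a control. We now consider such algorithms, with rational data encoded in binary.

The *strong exponential time hypothesis* (SETH) [6] states that for every $\eta>0$ there is a $k$ such that satisfiability of $k$-CNF formulas in $\nu$ variables cannot be decided in time $O(2^{(1-\eta)\nu})$.

**Theorem 6.1.** *Assume SETH, and let $0<\eta<1/3$. No algorithm computes the optimal value of every normalized regular problem (P) up to a given error $\varepsilon\in(0,1)$ in time $\varepsilon^{-1/3+\eta}$ times a polynomial in the input length.*

*Proof.* Fix an integer $J\ge12/\eta$ and let $K=2^J$, so that a label encodes $J$ bits. Consider a $k$-CNF formula in $\nu$ variables, without repeated clauses and with at least two literals. Put $d=\lceil\nu/J\rceil$. The words of length $d$ encode all assignments.

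For each occurrence of a literal, take a separate start followed by $d$ refinements. One of these refinements extracts the literal from its label, and the others copy their argument. Evaluate the formula by a tree of gates of depth $O(\log\nu)$.

The resulting program has polynomial length and satisfies the conditions of Theorem 4.5(d). Therefore

$$Z\le2^{29d}\nu^{O(1)},\qquad R_o^{-1}\le(4K)^d\nu^{O(1)},$$

where the implied constants depend on $k$ and $J$.

Let $\varepsilon$ be the largest power of two not exceeding $R_o^3/(3Z)$. By Theorem 4.5(b), $f^*=V/Z$ if the formula is unsatisfiable, and $f^*\le V/Z-4\varepsilon$ otherwise. Moreover,

$$\varepsilon^{-1}\le2^{(3J+35)d}\nu^{O(1)}\le2^{(3+3\eta)\nu}\nu^{O(1)} .$$

An algorithm as in the statement would decide satisfiability in time $2^{(1-2\eta)\nu}\nu^{O(1)}$ for every $k$. This contradicts SETH. ∎

*Remark.* By Theorem 2.1, a convex quadratic program on $O(\sqrt{m/\varepsilon})$ intervals determines $f^*$ up to $\varepsilon$. We do not know whether an algorithm that returns only the value can have an order between two and three.

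For the last result, the *value problem* is defined as follows. The input is a normalized problem (OQ) and rational numbers $\bar f$ and $\varepsilon>0$. It is promised that $f^*\le\bar f$ or $f^*\ge\bar f+\varepsilon$, and one has to decide which is the case.

**Theorem 6.2.** *The value problem is PSPACE-complete, and it remains PSPACE-hard for regular problems (P). For these problems it is also PSPACE-hard to compute $x^*(1)$ up to an error $1/40$, or to find the value of $u^*$ on its first arc.*

*Proof.* For membership we use the Euler scheme, as Ko did for initial value problems [8]. Choose $N$ of size $\varepsilon^{-1}$ times a sufficiently large polynomial in the dimensions. By Theorem 2.1 and Gronwall's inequality, there is an $\varepsilon/4$-optimal piecewise constant control whose values lie on a uniform grid with $N+1$ points in each coordinate of $U$.

For every control of this form, the Euler scheme for state and cost, carried out with rounding errors $N^{-2}$ per step, gives the cost up to $\varepsilon/4$. A nondeterministic machine can guess the control values one at a time. It stores only the current state, the accumulated cost and a counter, and it accepts if the result is at most $\bar f+\varepsilon/2$. This takes polynomial space. Savitch's theorem, NPSPACE $=$ PSPACE [14], gives membership.

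For hardness, recall that deciding the truth of a quantified Boolean formula

$$\mathsf Q_1X_1\cdots\mathsf Q_dX_d\ \psi(X_1,\dots,X_d)$$

is PSPACE-complete [18]. Let $K=4$, and let the label $k$ represent the truth value $k\bmod2$. Let $\psi_j$ be the signal of level $j$ which gives the truth value of the formula after the first $j$ variables have been fixed.

The signal $\psi_d$ is obtained as in the proof of Theorem 6.1. Given $\psi_{j+1}$, lifts with the label pairs $(2,4)$ and $(1,3)$ produce the two signals corresponding to $X_{j+1}=0$ and $X_{j+1}=1$. The signals $y_l$ and the counterweights come from fresh chains of refinements. Pass the first lifted signal through an AND gate with a full signal equal to $1$. Then combine it with the second by AND or OR, according to $\mathsf Q_{j+1}$. This produces $\psi_j$.

The program has polynomial length, and $o=\psi_0$ is the truth value of the formula. Theorem 4.5(b) reduces the formula to the value problem with

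$$\varepsilon=\frac{4R_o^3}{3Z},\qquad \bar f=\frac VZ-\varepsilon .$$

The last gate has level $0$ and radius $1/16$. In its block of radius $1/16$, exactly one of the four optimal controls equals $\chi_{1/16}$, and the other three vanish. The corresponding components of $x^*(1)$ are $1/16,0,0,0$. The index of the nonzero component determines $o$. This proves the remaining assertions. ∎
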